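# On Worst-Case Identification of Complex Systems: A Short Proof with a Corrected Input

Claude

*Autonomous unpublished manuscript*

***Abstract*—Venkatesh and Dahleh stated that least squares with a chirp input finds the best $\mathcal H^2$ approximation of an unknown system, among models with one given pole, with error $O(\log n/\sqrt n)$. The bound is uniform over an $\ell_1$ ball of unmodeled dynamics and a deterministic set of noise paths. We give a short elementary proof, with explicit constants, for every chirp that meets their autocorrelation bound. A geometric series verifies that bound for a quadratic sweep matched to the record length $n$. The input needs this correction: for almost every $\alpha$, their cubic chirp $\exp(i\alpha t^3)$ violates both the autocorrelation bound and the error bound. With a different linear estimator, a single real input independent of $n$ attains the rate. Variants of their estimators also attain their Hardy–Sobolev and $\ell_1$ rates, for large $n$ and finite-dimensional spaces of exponentially stable scalar models.**

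***Index Terms*—Aperiodic autocorrelation, input design, least squares, unmodeled dynamics, worst-case identification.**

## I. Introduction

A model fitted to a finite record is usually much simpler than the system that produced the record. Venkatesh and Dahleh [1] therefore take the target of identification to be the model nearest to the system. They ask for error bounds that hold simultaneously for all admissible systems and noise paths.

Their central result [1, Th. 3] is such a bound for least squares with a one-pole model. Their multivariable and Hardy–Sobolev theorems are presented as extensions of it. The main difficulty is the input, which must be nearly uncorrelated both with the noise and with every delay of itself. They propose a cubic chirp, analyze it by Diophantine approximation, and refer elsewhere for the decay rate on which the theorem depends.

We prove the error bound for the same estimator, prior and noise set, using geometric series and the triangle inequality. Correlating the output with a delayed input reads off one impulse response coefficient, up to a small error. The least-squares error is a geometrically weighted sum of these small errors. One pass of an ordinary frequency sweep is an adequate input. We also show that the rate claimed for the cubic chirp is false.

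Sections II–IV state the problem and discuss earlier work. **The whole proof of the main theorem, including the input, is in Sections V and VI-A.** Section VI-B treats the cubic chirp. Sections VII and VIII treat an input independent of $n$ and other norms. The Appendix is not used in the main proof.

## II. Notation

Signals are complex sequences that vanish at negative times, and $\lambda$ is the unit delay. A system is a convolution operator $T=\sum_{j\ge0}T_j\lambda^j$ with $\|T\|_1=\sum_j|T_j|<\infty$. For $n\ge2$ put

$$N=n+1,\qquad \nu=\frac{\log n}{\sqrt n},\qquad \langle x,x'\rangle=\sum_{t=0}^n x(t)\overline{x'(t)},\qquad e(\xi)=\exp(2\pi i\xi).$$

The autocorrelations of an input $u$, and their normalized peak, are

$$c(\tau)=\sum_{t=0}^{n-\tau}u(t+\tau)\overline{u(t)},\qquad \rho=\frac1N\max_{1\le\tau\le n}|c(\tau)|.$$

Empty sums are zero.

## III. Preliminaries

An unknown real system $T$ is driven by an input with $|u(t)|\le1$, and we observe

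$$y(t)=Tu(t)+w(t),\qquad 0\le t\le n. \tag{1}$$

### A. The Prior

For a finite-dimensional real space $\mathcal G$ of models, the prior is

$$\mathcal I(\gamma)=\{T:\ \|T-G\|_1\le\gamma\text{ for some }G\in\mathcal G\}.$$

It limits neither the size of $G$ nor the rate of decay of $T-G$.

### B. The Noise

Fix an integer $m\ge2$. The noise lies in the set $\mathcal W_n$ of sequences satisfying

$$\Big|\sum_{t=0}^n w(t)e^{iq(t)}\Big|\le n\nu\quad\text{for all real polynomials }q\text{ of degree at most }m. \tag{2}$$

This is the set of [1, eq. (6)], enlarged to allow complex $w$. Each $w(t)$ is a Fourier coefficient of $\sum_s w(s)e(s\xi)$, so (2) implies

$$|w(t)|\le n\nu. \tag{3}$$

A *chirp* is an input $u(t)=e^{iq(t)}$, $t\ge0$, with $q$ as in (2). For a chirp, $c(0)=N$ and $|c(n)|=1$, so $\rho\ge1/N$.

## IV. Problem Formulation and Discussion

Fix $a\in(-1,1)$, let $g=(1-a\lambda)^{-1}$, and take $\mathcal G=\mathbb Rg$. The model nearest to $T$ in $\mathcal H^2$ is $\theta(T)g$, where

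$$\theta(T)=(1-a^2)\sum_{j\ge0}a^jT_j.$$

The least-squares estimate is

$$\theta^n=\frac{\langle y,\psi\rangle}{\langle\psi,\psi\rangle},\qquad \psi=gu. \tag{4}$$

This is the estimator of [1, Th. 3], with the complex conjugate made explicit. That theorem asserts

$$\sup_{T\in\mathcal I(\gamma)}\ \sup_{w\in\mathcal W_n}|\theta^n-\theta(T)|\le\big(L_0(a)\gamma+L_1(a)\big)\frac{\log n}{\sqrt n}. \tag{5}$$

Its input is a chirp specified through the bound [1, eq. (29)], which in our notation is

$$\rho\le L\nu \tag{6}$$

for a fixed constant $L$.

### A. The Cubic Chirp

According to [1, Th. 2], the input $\exp(i\alpha t^3)$ satisfies (6) for almost every $\alpha$. The argument printed there addresses only $\rho\to0$. The rate is deferred to a thesis and a conference paper, which we have not consulted. The closest later work we know is Saligrama's [2]. It uses continued fractions and Ostrowski expansions, and states the weaker decay exponent $1/4$ when $\alpha/2\pi$ is a quadratic irrational.

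### B. Other Approaches

Estimating an impulse response by correlation is classical [3]. Combining it with the orthogonality of model and residual is the idea of [1], and we keep that idea. For even $N$ our sweep is a Chu sequence [4]. Its $O(\sqrt N)$ sidelobes are known, with a better constant than we need [5], [6]. Finite-sample results such as [7], [8] give probabilistic guarantees under stochastic noise, whereas (5) is a worst-case bound.

## V. Input Design

We first show that the correlation $r_j(x)=\langle x,\lambda^ju\rangle/N$ reads off the $j$th coefficient of a system.

**Lemma 1:** For every chirp $u$, system $D$, noise $w\in\mathcal W_n$ and $j\ge0$,

$$|r_j(Du+w)-D_j|\le(1+j)\big(\rho\|D\|_1+\nu\big).$$

*Proof:* The sum $\langle\lambda^ku,\lambda^ju\rangle$ is $c(|j-k|)$ or its conjugate, with at most $j$ terms of modulus one deleted. Hence

$$|r_j(\lambda^ku)-\mathbf 1_{j=k}|\le\rho+j/N\le(1+j)\rho. \tag{7}$$

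Multiplying by $|D_k|$ and summing over $k$ gives the first contribution.

Similarly, $Nr_j(w)$ is $\sum_{t=0}^nw(t)e^{-iq(t-j)}$ with at most $j$ terms deleted. By (2) and (3), its modulus is at most $(1+j)n\nu$. ∎

It remains to find a chirp with small $\rho$.

**Lemma 2:** The sweep $u(t)=\exp(i\pi t^2/N)$ has $\rho\le1/\sqrt{2N}$.

*Proof:* For $0<\tau<N$, put $d=\min(\tau,N-\tau)$. We have

$$|c(\tau)|=\Big|\sum_{t=0}^{N-\tau-1}e(t\tau/N)\Big|.$$

This sum has $N-\tau$ terms, and adding the next $\tau$ terms makes it zero. Thus $|c(\tau)|\le d$. Summing the geometric series also gives $|c(\tau)|\le1/\sin(\pi d/N)\le N/(2d)$. The product of the two bounds is $|c(\tau)|^2\le N/2$. ∎

Quadratic sweeps are rejected in [1, Lemma 2], but that statement holds the sweep rate fixed as $n$ grows. Here the sweep crosses the frequency band once during the record.

## VI. Identification in $\mathcal H^2$

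### A. One-Parameter Models

**Theorem 1:** Let $\mathcal G=\mathbb Rg$ and $n\ge2$. For every chirp, every $T\in\mathcal I(\gamma)$ and every $w\in\mathcal W_n$, the estimate (4) satisfies

$$|\theta^n-\theta(T)|\le\Big(\frac{1+|a|}{1-|a|}\Big)^2(3\gamma\rho+\nu). \tag{8}$$

Thus (5) holds for every chirp satisfying (6), with $L_0$ proportional to $L$. For the sweep of Lemma 2, it holds unconditionally with $L_1=(1+|a|)^2/(1-|a|)^2$ and $L_0=3L_1$.

*Proof:* Put $\Delta=T-\theta(T)g$. Then

$$\theta^n-\theta(T)=\frac{\langle\Delta u+w,\psi\rangle}{\langle\psi,\psi\rangle},\qquad \sum_ja^j\Delta_j=0.$$

*Step 1) The residual.* Write $T=\theta_0g+D$ with $\|D\|_1\le\gamma$. Then $\Delta=D-\theta(D)g$, so

$$\|\Delta\|_1\le\gamma+\frac{(1-a^2)\gamma}{1-|a|}\le3\gamma.$$

*Step 2) The numerator.* Since $\psi=\sum_ja^j\lambda^ju$ and $\sum_ja^j\Delta_j=0$, Lemma 1 gives

$$\frac{|\langle\Delta u+w,\psi\rangle|}{N}=\Big|\sum_{j\ge0}a^j\big(r_j(\Delta u+w)-\Delta_j\big)\Big|\le\frac{3\gamma\rho+\nu}{(1-|a|)^2}.$$

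*Step 3) The denominator.* Since $u=\psi-a\lambda\psi$, the triangle inequality gives

$$N=\langle u,u\rangle\le(1+|a|)^2\langle\psi,\psi\rangle.$$

Dividing proves (8). For the sweep, $\rho\le1/\sqrt{2N}\le\nu$. ∎

*Remark 1:* For the sweep, the term containing $\gamma$ is $O(\gamma/\sqrt n)$, which improves (5) by a logarithm. The proof dispenses with the analytic factorization of the residual, the annihilation matrix and the Diophantine analysis in [1].

### B. Why the Input Must Be Corrected

If [1, Th. 3] is read as a statement about the cubic chirp for almost every $\alpha$, it is false, as is [1, Th. 2].

**Theorem 2:** Fix $|a|<1$, $\gamma>0$ and $\epsilon>0$. For almost every $\alpha$, the input $u(t)=\exp(i\alpha t^3)$ and the estimate (4), with $w=0$, satisfy

$$\rho\ge n^{-1/4-\epsilon}\qquad\text{and}\qquad\sup_{T\in\mathcal I(\gamma)}|\theta^n-\theta(T)|\ge n^{-1/4-\epsilon}$$

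for infinitely many $n$.

The proof is in the Appendix. In particular, allowing the constants in (5) and (6) to depend on $\alpha$ does not repair them.

## VII. A Single Input and Hardy–Sobolev Spaces

The sweep requires the record length to be chosen in advance. To remove this requirement, and to treat other norms, we replace $r_j$ by linear functionals $R_j$ of the record that satisfy

$$|R_j(Du)-D_j|\le C_0(\nu+j/n)\|D\|_1,\qquad |R_j(w)|\le C_0\nu \tag{9}$$

for all $j\ge0$, all complex systems $D$ and all $w\in\mathcal W_n$.

For a chirp satisfying (6), take $R_j(x)=N^{-1}\sum_{t=0}^nx(t)e^{-iq(t-j)}$. This adds at most $j/N$ to the first bound in (7), and the noise bound is (2) itself. The next lemma, proved in the Appendix, gives another choice.

**Lemma 3:** There is an explicit real input $u$, independent of $n$, with $|u(t)|\le1$ and $u(0)=1$, that admits functionals satisfying (9) for every $n\ge3$. The constant $C_0$ is absolute.

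From now on, $\mathcal G$ is any finite-dimensional space of real scalar systems with exponentially decaying coefficients. Let $\omega(j)>0$ grow at most polynomially. Choose a basis $g^1,\dots,g^\kappa$ of $\mathcal G$ that is orthonormal for $\sum_j\omega(j)T_jT'_j$, and define the projection

$$\Pi x=\sum_{l=1}^{\kappa}\Big(\sum_{j\ge0}\omega(j)x_jg^l_j\Big)g^l.$$

The weight $\omega=1$ gives $\mathcal H^2$. The weight $\omega(j)=1+j^2$ gives the Hardy–Sobolev norm of [1], whose prior of radius $\gamma$ lies in $\mathcal I(2\gamma)$ by Cauchy–Schwarz. Write $Rx=(R_j(x))_{j\ge0}$.

**Theorem 3:** Assume (9). There are $C$ and $n_0$, depending only on $\mathcal G$, $\omega$ and $C_0$, such that for $n\ge n_0$ the equation $\Pi R(y-G^nu)=0$ has a unique solution $G^n$ in the complex span of $\mathcal G$. For all $T\in\mathcal I(\gamma)$ and $w\in\mathcal W_n$,

$$\|G^n-\Pi T\|_1\le C(\gamma+1)\frac{\log n}{\sqrt n}.$$

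*Proof:* Exponential decay gives $\|\Pi x\|_1=O\big(\sup_j|x_j|/(1+j)\big)$. By (9), the map $A:G\mapsto\Pi R(Gu)$ on the complex span of $\mathcal G$ is within $O(\nu)$ of the identity. Hence $\|A^{-1}\|\le2$ for large $n$.

The residual $\Delta=T-\Pi T$ has $\Pi\Delta=0$. Also $\|\Delta\|_1=O(\gamma)$, since $I-\Pi$ is bounded on $\ell_1$ and vanishes on $\mathcal G$. By (9) again,

$$A(G^n-\Pi T)=\Pi\big(R(\Delta u+w)-\Delta\big)$$

has norm $O((\gamma+1)\nu)$. ∎

*Remark 2:* Take $\mathcal G=\mathbb Rg$, $\omega=1$ and the input of Lemma 3. For the finitely many remaining $n$, estimate $\theta(T)$ by $y(0)$, with error at most $3\gamma+n\nu$. The resulting linear estimator satisfies (5) for all $n\ge2$, using one real input and constants that depend only on $a$.

## VIII. Identification in $\ell_1$

Let $J=\lceil C_1\log n\rceil$, where $C_1=C_1(\mathcal G)$ is so large that $\sum_{j>J}|G_j|\le\|G\|_1/\sqrt n$ for all $G\in\mathcal G$. Let $G^n\in\mathcal G$ minimize

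$$\Phi(G)=\sum_{j=0}^J|R_j(y-Gu)|.$$

This is a variant of the convex program [1, eq. (63)], and it attains the bound of [1, Th. 6].

**Theorem 4:** Assume (9). There are $C$ and $n_0$, depending only on $\mathcal G$ and $C_0$, such that for $n\ge n_0$, $T\in\mathcal I(\gamma)$ and $w\in\mathcal W_n$,

$$\|T-G^n\|_1-\min_{G\in\mathcal G}\|T-G\|_1\le C(\gamma+1)\frac{\log^2n}{\sqrt n}.$$

*Proof:* Call the left side $X$, and let $G^*$ attain the minimum. Then $\|T-G^n\|_1+\|T-G^*\|_1\le2\gamma+X$. Summing (9) gives, for every $G\in\mathcal G$,

$$\Big|\Phi(G)-\sum_{j\le J}|T_j-G_j|\Big|\le\eta\,(\|T-G\|_1+1),\qquad\eta=O(\nu\log n).$$

Since $\Phi(G^n)\le\Phi(G^*)$, the indices $j\le J$ contribute at most $\eta(2\gamma+X+2)$ to $X$. The other indices contribute at most $\|G^n-G^*\|_1/\sqrt n\le(2\gamma+X)/\sqrt n$. Therefore

$$X\le(\eta+n^{-1/2})(2\gamma+X+2).$$

The claim follows once $\eta+n^{-1/2}\le1/2$. ∎

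## IX. Conclusion

The finite-data bound of Venkatesh and Dahleh follows from one correlation estimate and a geometric series. It holds for their estimator with a quadratic sweep matched to the record length, and fails for almost every fixed cubic chirp. A different estimator attains it with a single real input. We do not know whether least squares itself can attain it with an input independent of $n$. We have not treated the multivariable statements of [1].

## Appendix

### Proof of Theorem 2

We use the standard fact that exponential sums are large near suitable rationals. A lower bound with the same exponent, for a different family of sums, appears in [9].

*Step 1) Rational approximation.* We need the following case of the 1941 theorem of Duffin and Schaeffer [10, Th. I]. Let $S$ be a set of positive integers with $\sum_{Q\in S}1/Q=\infty$, on which Euler's function satisfies $\varphi(Q)\ge Q/2$. Then, for each $\delta>0$ and almost every $x$, infinitely many reduced fractions $b/Q$ with $Q\in S$ satisfy $|x-b/Q|<\delta/Q^2$.

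Choose $0<\sigma<1$ with $1/(4-\sigma)<1/4+\epsilon$. Let $S$ consist of the products $p\tau$ of odd primes with $p^{2-\sigma}<\tau<p^2$. On $S$ we have $\varphi(Q)/Q\ge8/15$. Mertens' formula [11, Th. 427] states that $\sum_{p\le X}1/p=\log\log X+\text{const}+o(1)$. So the sum of $1/\tau$ over the range belonging to $p$ tends to $\log(2/(2-\sigma))>0$, and $\sum_{Q\in S}1/Q$ diverges.

Take $x=3\alpha/2\pi$ and $\delta=1/250$. For almost every $\alpha$ there are such pairs $(p,\tau)$, with $p$ arbitrarily large, for which

$$x\tau=\frac bp+\eta,\qquad p\nmid b,\qquad|\eta|<\frac1{250\,p^2\tau}.$$

*Step 2) A large autocorrelation.* Put $K=\lceil\sqrt\tau\rceil$, $H=pK$ and $N=H+\tau$. Then $\tau\le H\le2p\sqrt\tau$, and

$$|c(\tau)|=\Big|\sum_{t=0}^{H-1}e\big(bt(t+\tau)/p\big)\,e\big(\eta t(t+\tau)\big)\Big|.$$

The first factor has period $p$, and its sum over a period is a quadratic Gauss sum of modulus $\sqrt p$. Its total sum therefore has modulus $K\sqrt p$. Its partial sums have modulus at most $K\sqrt p+p\le2K\sqrt p$.

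The second factor has modulus one and total variation at most $2\pi|\eta|H(H+\tau)\le16\pi/250<1/4$. Summation by parts gives $|c(\tau)|\ge K\sqrt p/2$. Since $p^{2-\sigma/2}\le N\le2pK$,

$$\rho\ge\frac1{4\sqrt p}\ge\frac14N^{-1/(4-\sigma)}. \tag{10}$$

*Step 3) A bad system.* Let $\tau$ now be a lag attaining $\rho$, and put $T=\frac\gamma2\lambda^{\tau-1}(\lambda-a)$. Then $T\in\mathcal I(\gamma)$ and $\theta(T)=0$. Shifting the summation index and using $(1-a\lambda)\psi=u$ gives

$$\langle Tu,\psi\rangle=\frac\gamma2\Big(\overline{c(\tau)}-a\,u(N-\tau)\overline{\psi(n)}\Big).$$

Since $|\psi(t)|\le1/(1-|a|)$,

$$|\theta^n|\ge\frac\gamma2(1-|a|)^2\Big(\rho-\frac1{(1-|a|)N}\Big).$$

By (10) and the choice of $\sigma$, both claims hold when $p$ is large. ∎

### Proof of Lemma 3

We use the familiar device of doubling block lengths. For $k\ge0$, write $M=2^k$ and $s=t+1-M$, and define

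$$v_k(t)=\begin{cases}(-1)^{ks}e(s^2/2M),&0\le s<M,\\0,&\text{otherwise,}\end{cases}\qquad u=\operatorname{Re}\sum_{k\ge0}v_k.$$

The supports of the $v_k$ partition $t\ge0$, so $|u(t)|\le1$ and $u(0)=1$. All implied constants below are absolute.

*Step 1) Correlation with one block.* We claim that for all $\tau\in\mathbb Z$,

$$\sum_{t\in\mathbb Z}u(t-\tau)\overline{v_k(t)}=\frac M2\mathbf 1_{\tau=0}+O\big(\sqrt{M\log2M}\big). \tag{11}$$

Expand $u=\frac12\sum_l(v_l+\overline{v_l})$. The term $v_k$ contributes $M/2$ at $\tau=0$. At other lags it contributes $O(\sqrt M)$, by the calculation in Lemma 2.

Up to a constant factor, every other term is a sum $V=\sum_te(\Lambda t^2/2+\beta t)$ over at most $H=\min(2^l,M)$ consecutive integers. Here $|\Lambda|=|2^{-l}\pm2^{-k}|$ lies in $[1/(2H),2/H]$. Expanding the square and summing geometric series, as in Weyl's differencing method, gives

$$|V|^2\le\sum_{|d|<H}\min\Big(H,\frac1{2\operatorname{dist}(\Lambda d,\mathbb Z)}\Big)=O(H\log2H).$$

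The last bound holds because the points $\Lambda d$ lie in $[-2,2]$ and are at least $1/(2H)$ apart.

The resulting bounds for $l\le k$ sum to $O(\sqrt{M\log2M})$. At most two blocks with $l>k$ meet any translate of the support of $v_k$. This proves (11).

*Step 2) The functionals.* Let $K\ge1$ be the largest integer with $2^{K+1}\le N$. Define

$$z_k=\big(1-(-1)^k\lambda\big)v_k,\qquad z=\sum_{k=K-1}^K2^{-k}z_k,\qquad R_j(x)=\sum_{t=0}^nx(t)\overline{z(t-j)}.$$

Both block lengths exceed $N/8$. The signal $z$ is supported in $[0,n]$, and $|z(t)|=O(1/n)$. By (11),

$$\sum_{t\in\mathbb Z}u(t-\tau)\overline{z(t)}=\frac12\sum_{k=K-1}^K\big(\mathbf 1_{\tau=0}-(-1)^k\mathbf 1_{\tau=1}\big)+O(\nu)=\mathbf 1_{\tau=0}+O(\nu).$$

Now $R_j(\lambda^lu)$ is this sum at $\tau=l-j$, with at most $j$ nonzero terms deleted. It therefore equals $\mathbf 1_{l=j}+O(\nu+j/n)$. Summing against $D_l$ proves the first half of (9).

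*Step 3) The noise.* Apart from two samples of modulus one, at $s=0$ and $s=M$, we have

$$z_k(t)=(-1)^{ks}e(s^2/2M)\,h(s),$$

where $h(s)=1-e((1-2s)/2M)$ for $0<s<M$, and $h(s)=0$ otherwise.

We have $|h|\le2$. Every increment of $h$ is $O(1/M)$, including those at the ends of its support. Write $h(s)=\int_0^1\hat h(\xi)e(\xi s)\,d\xi$. As in the usual proof of the Carlson–Beurling inequality, Cauchy–Schwarz and Parseval give

$$\Big(\int_0^1|\hat h|\Big)^2\le\big(\|h\|_2^2+M^2\|(1-\lambda)h\|_2^2\big)\int_0^1\frac{d\xi}{1+M^2|1-e(\xi)|^2}=O(M)\,O(1/M)=O(1).$$

So, apart from two samples, every translate of $z_k$ is an integral of quadratic-phase exponentials with bounded total weight. Applying (2) to the integral and (3) to the two samples gives

$$\Big|\sum_{t=0}^nw(t)\overline{z_k(t-j)}\Big|=O(n\nu).$$

Since $2^{-k}<8/N$ for both blocks, $R_j(w)=O(\nu)$. ∎
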